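# Which Loss Functions Can Be Boosted? An Exact Criterion for Complete and Censored Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient boosting with a line search is used with many convex losses, and unbiased adjustments of the loss carry it over to censored survival times. We determine the losses for which this is valid. For a smooth convex regression loss of moderate growth, let $K(M)$ measure the asymmetry of its Bregman divergence at scale $M$. We prove that suitably stopped boosting is consistent for all bounded responses and all bounded Glivenko–Cantelli classes of weak learners if and only if $\int_1^\infty dM/\{MK(M)\}=\infty$. The criterion is the same for every learning rate, and for the Buckley–James, inverse probability weighted and doubly robust adjustments. Every loss with a bounded influence function, including Huber's, violates it. For such a loss there is a compact class of weak learners, containing a multiple of the true regression function, on which even an oracle choice of the stopping time is inconsistent. A loss with a logarithmic influence function satisfies the criterion.

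*Key words and phrases:* Boosting, Bregman divergence, consistency, early stopping, Huber loss, line search, right-censoring.

## 1. Introduction

Gradient boosting selects the weak learner along which the risk falls most steeply, finds the best step along it, and moves by a fixed fraction of that step (Mason et al. (2000); Friedman (2001)). The recipe makes sense for any differentiable loss. Hothorn et al. (2006) and Wang and Wang (2010) adapt it to right-censored responses, and Bian, Yi and He (2026) treat interval censoring. Chen and Yi (2024) give a model-free formulation in which a convex loss is replaced by one of three unbiased versions. They prove convergence and consistency under regularity conditions that yield a geometric rate, and the Huber loss performs best in their data analysis.

Unbiasedness ensures that the algorithm works on the right risk. Whether the algorithm finds the minimum of that risk, when the weak learners span an infinite-dimensional space, is a separate question. Jones (1987) proves convergence for the squared loss, and Bickel, Ritov and Zakai (2006) do so under curvature bounds. Ganichev and Kalton (2003, 2009) cover $L_p$ norms and tame convex functions. Bartlett and Traskin (2007) and Telgarsky (2013) obtain consistency for classification with binary learners. Results for general convex losses restrict or prescribe the steps (Zhang and Yu (2005); Biau and Cadre (2017)). Temlyakov (2025) surveys the subject and notes the lack of a general convergence theory for the unrestricted line search.

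In the other direction, Livshits (2003) builds a smooth Banach space in which a greedy algorithm diverges, and Grubb and Bagnell (2011) show that boosting can fail for nonsmooth objectives. Schulte and Rügamer (2025) observe that the Huber loss does not admit a global linear rate. Zozoulenko et al. (2026) exhibit divergence of Newton boosting, which uses no line search. None of these results identifies the losses for which the usual procedure is consistent.

This paper identifies them, and makes three contributions. First, we give an integral test on the loss that is necessary and sufficient for convergence of the population algorithm, at every learning rate. Second, we show that the same test decides statistical consistency, with or without censoring. When the test fails, no stopping rule rescues the method. Third, we show that the test excludes every loss with bounded influence, although it admits a loss whose influence grows only logarithmically.

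The closest earlier work is that of Ganichev and Kalton (2009). Their sufficient condition corresponds essentially to a bounded $K$, and our sufficiency proof refines their comparison between the actual and the linearized decrease of the risk. For necessity, we prescribe a path and take its increments as weak learners, a device familiar from lower bounds in greedy approximation (Livshitz and Temlyakov (2003)). The new ingredients are a path that uses the available asymmetry efficiently enough to match the sufficient condition, and an argument that controls the sample algorithm at all iterations.

Section 2 sets up the problem and states the test. Sections 3 and 4 describe the adjusted losses and the estimator. Section 5 contains the main results, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows Section 6.

## 2. Notation and Framework

### 2.1. Survival times and risk

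Let $T$ be a survival time, $\widetilde T=\log T$, and $X$ a covariate. The risk of a predictor $f$ is $R(f)=E\rho\{\widetilde T-f(X)\}$. Write $\psi=\rho'$ for the influence function, and $\mathcal C$ for the class of weak learners. We use the following conditions.

**(C1)** The loss $\rho\ge0$ is convex and continuously differentiable, with $\rho(0)=0$. It is strictly convex near zero, and $\sup_{|x|\ge1}\psi(2x)/\psi(x)<\infty$.

**(C2)** $|\widetilde T|\le\tau$ almost surely, for some finite $\tau$.

**(C3)** $\mathcal C=-\mathcal C$ is a class of measurable functions bounded by one, and the maxima over $\mathcal C$ used in the algorithms are attained.

Let $\mathcal F$ be the linear span of $\mathcal C$. For $f\in\mathcal F$, let $\|f\|_{\mathcal C}$ be the infimum of $\sum|a_k|$ over finite representations $f=\sum a_kh_k$ with $h_k\in\mathcal C$. We call an estimator $\widehat f_n$ *consistent* if $R(\widehat f_n)\to\inf_{\mathcal F}R$ in probability.

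### 2.2. The population algorithm

Define the slopes
$$g(f,h)=E[\psi\{\widetilde T-f(X)\}h(X)],\qquad g(f)=\sup_{h\in\mathcal C}g(f,h).$$
Fix a learning rate $\nu\in(0,1]$ and set $f^{(0)}=0$. The population algorithm is
$$h_{m+1}\in\operatorname*{argmax}_{h\in\mathcal C}g(f^{(m)},h),\quad \alpha_{m+1}\in\operatorname*{argmin}_{\alpha\in\mathbb R}R(f^{(m)}+\alpha h_{m+1}),\quad f^{(m+1)}=f^{(m)}+\nu\alpha_{m+1}h_{m+1}.\tag{2.1}$$
If the largest slope is zero, the step is taken to be zero.

### 2.3. Loss functions and their asymmetry

The Bregman divergence of $\rho$ and its symmetrization are
$$D(x,y)=\rho(x)-\rho(y)-\psi(y)(x-y),\qquad S(x,y)=D(x,y)+D(y,x)=(x-y)\{\psi(x)-\psi(y)\}.$$
For $M\ge1$, define
$$K(M)=\sup\left\{\frac{S(x,y)}{D(x,y)}:\ |x|,|y|\le M,\ |\psi(x)-\psi(y)|\ge\frac1M\right\},$$
with $K(M)=1$ if the set is empty. This function is nondecreasing, at least one, and finite by compactness. Our criterion is
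$$\int_1^\infty\frac{dM}{M\,K(M)}=\infty.\tag{2.2}$$

**Proposition 1.** *Assume* (C1).

(a) *If $\psi$ is bounded above or below, or is constant on a nondegenerate interval, then* (2.2) *fails.*

(b) *The first three losses in Table* 1 *satisfy* (2.2).

Table 1. The criterion for some loss functions.

| Loss | $\rho(x)$ | Criterion (2.2) |
|---|---|---|
| Power, $p>1$ | $\lvert x\rvert^p$ | holds |
| Expectile, $0<a<1$ | $\lvert a-\mathbb I(x<0)\rvert x^2$ | holds |
| Logarithmic influence | $(1+\lvert x\rvert)\log(1+\lvert x\rvert)-\lvert x\rvert$ | holds |
| Huber, fixed $\eta>0$ | $x^2/2$ if $\lvert x\rvert\le\eta$, otherwise $\eta\lvert x\rvert-\eta^2/2$ | fails |
| Pseudo-Huber | $\sqrt{1+x^2}-1$ | fails |
| Log-cosh | $\log\cosh x$ | fails |

## 3. Loss Functions Adjusted for Censoring

We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$. The censoring time $C$ has a continuous distribution, is independent of $(T,X)$, and satisfies $P(C>e^\tau)>0$.

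Each adjustment in Chen and Yi (2024) integrates the loss against a measure computed from the observation. Let $G$ be a working survivor function of $C$. Let $\Pi_{y,x}$ be a working distribution of $\widetilde T$ given $T>y$ and $X=x$, and let $\delta_t$ be a point mass. The Buckley–James (BJ), inverse censoring probability weighted (ICPW) and augmented (AICPW) measures are
$$\mu_{\rm BJ}=\Delta\delta_{\log Y}+(1-\Delta)\Pi_{Y,X},\qquad \mu_{\rm ICPW}=\frac{\Delta\delta_{\log Y}}{G(Y)},\qquad \mu_{\rm AICPW}=\frac{\mu_{\rm BJ}}{G(Y)}-\int_{(0,Y]}\Pi_{t,X}\,d\frac1{G(t)}.$$
Their conditional mean given $X$ is the conditional distribution of $\widetilde T$ when, respectively, $\Pi$, $G$, or at least one of the two is correct (Buckley and James (1979); Rubin and van der Laan (2007)). Without censoring, all three reduce to $\delta_{\widetilde T}$.

Let $\widehat\mu_i$ be the measure for subject $i$, computed with estimated working models, and put
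$$\widehat L_i^*(v)=\int\rho(t-v)\,d\widehat\mu_i(t),\qquad \widehat R(f)=\frac1n\sum_{i=1}^n\widehat L_i^*\{f(X_i)\}.$$
The AICPW measure is signed, so $\widehat R$ need not be convex. The sample results use two more conditions.

**(C4)** $\mathcal C$ is pointwise separable, and its Rademacher complexity $\mathfrak R_n=E\sup_{h\in\mathcal C}|n^{-1}\sum_i\sigma_ih(X_i)|$ tends to zero. Here the $\sigma_i$ are independent random signs.

**(C5)** The measures $\widehat\mu_i$ are supported on $[-\tau,\tau]$. Their total masses $w_i$ satisfy $|\widehat\mu_i|(\mathbb R)\le Vw_i\le V^2$ for a constant $V$. Moreover,
$$\frac1n\sum_{i=1}^n\sup_t\big|\widehat\mu_i(-\infty,t]-\mu_i(-\infty,t]\big|\to0\quad\text{in probability},$$
where the measures $\mu_i=\mu(Y_i,\Delta_i,X_i)$ obey the same bounds and $E(\mu_i\mid X_i)$ is the conditional distribution of $\widetilde T_i$.

Condition (C4) is the Glivenko–Cantelli property, and holds for every class that is compact in the supremum norm. Condition (C5) requires no rate of convergence, and holds in particular when the true models are used.

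## 4. Boosting Estimation with Censored Data

Let $\widehat g(f,h)=-\partial_\alpha\widehat R(f+\alpha h)|_{\alpha=0}$ and $\widehat g(f)=\sup_{h\in\mathcal C}\widehat g(f,h)$.

**Algorithm 1.** Set $\widehat f^{(0)}=0$ and $A_0=1$. For $m=0,1,\ldots$:

(a) choose $\widehat h_{m+1}\in\mathcal C$ to maximize $\widehat g(\widehat f^{(m)},h)$;

(b) choose $\widehat\alpha_{m+1}\in\mathbb R$ to minimize $\widehat R(\widehat f^{(m)}+\alpha\widehat h_{m+1})$, taking zero if $\widehat g(\widehat f^{(m)})=0$;

(c) set $\widehat f^{(m+1)}=\widehat f^{(m)}+\nu\widehat\alpha_{m+1}\widehat h_{m+1}$ and $A_{m+1}=A_m+\nu|\widehat\alpha_{m+1}|$.

For $\nu=1$, these are the iterations of Chen and Yi (2024). Our positive results use the stopping rule
$$\widetilde m(\zeta)=\min\{m:\ A_m\,\widehat g(\widehat f^{(m)})\le\zeta\}.\tag{4.1}$$
Our negative results concern all stopping rules. Every statement holds however ties are broken.

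## 5. Theoretical Results

### 5.1. Convergence of the population algorithm

Call a bounded error $\varepsilon$ *unfavorable* if the smoothed loss $\varphi(x)=E\rho(\varepsilon+x)-E\rho(\varepsilon)$ satisfies (C1) and violates (2.2). If $\rho$ itself violates (2.2), then $\varepsilon=0$ is unfavorable.

Our counterexamples have the form
$$\widetilde T=f_0(X)+\varepsilon\,\mathbb I(X\le1)+\varepsilon'\,\mathbb I(X>1),\qquad X\sim{\rm Uniform}[0,2].\tag{5.1}$$
The errors are independent of $X$, and $\varepsilon'$ is any bounded nondegenerate variable with $E\psi(\varepsilon')=0$; a two-point variable will do. Thus $f_0$ minimizes $R$ over all functions. If $\varepsilon$ is nondegenerate, we may take $\varepsilon'=\varepsilon$, which gives an ordinary accelerated failure time model.

**Theorem 1.** *Assume* (C1), *and fix $\nu\in(0,1]$.*

(a) *If* (2.2) *holds, then under* (C2) *and* (C3) *the iterates* (2.1) *satisfy $R(f^{(m)})\to\inf_{\mathcal F}R$.*

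(b) *If $\varepsilon$ is unfavorable, there are a bounded function $f_0$ and a class $\mathcal C_0$ satisfying* (C3) *such that, in model* (5.1),
$$\inf_mR(f^{(m)})>R(f_0).$$
*The class is compact in the supremum norm and contains a nonzero multiple of $f_0$.*

To see where the integral comes from, let $A$ be the total length of the steps taken. While the excess risk stays positive, the slope is at least of order $1/A$. Doubling $A$ therefore uses a fixed amount of linearized decrease. The actual decrease can be smaller by a factor of order $K(A)$. Criterion (2.2) says that infinitely many doublings cannot be paid for from a finite initial risk.

### 5.2. Consistency and inconsistency

**Theorem 2.** *Assume* (C1)–(C5) *and* (2.2), *and fix $\nu\in(0,1]$ and $\zeta>0$. There is a constant $\bar m$, depending only on $(\rho,\tau,\nu,\zeta)$, such that with probability tending to one, $\widetilde m(\zeta)\le\bar m$ and*
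$$R(\widehat f^{(\widetilde m(\zeta))})\le\inf_{f\in\mathcal F}\{R(f)+2\zeta(1+\|f\|_{\mathcal C})\}.\tag{5.2}$$
*Consequently, Algorithm* 1 *stopped at $\widetilde m(\zeta_n)$ is consistent for some sequence $\zeta_n\to0$.*

Theorem 1(b) does not by itself give a converse. Sampling noise eventually moves the algorithm off the population path, and a later iterate might be accurate. The next theorem rules this out.

**Theorem 3.** *Assume* (C1), *fix $\nu\in(0,1]$, and take the model of Theorem* 1(b). *Take any censoring distribution and any BJ, ICPW or AICPW loss satisfying* (C5). *In the AICPW case, suppose also that $P(C>t_0)=\widehat G(t_0)=1$, where $t_0=\exp(\operatorname{ess\,sup}\varepsilon')$.*

*Then there are a class $\mathcal C$ satisfying* (C3) *and* (C4), *a constant $c>0$, and sample sizes $n_l\to\infty$ along which*
$$P\Big\{\inf_{m\ge0}R(\widehat f^{(m)})\ge R(f_0)+c\Big\}\to1.$$
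*The class is compact in the supremum norm and contains a nonzero multiple of $f_0$.*

Neither the distribution nor the class changes with the sample size. Theorems 1–3, with $\varepsilon=0$, give the characterization.

**Corollary 1.** *Assume* (C1). *Fix a learning rate and one of the three adjustments. The following statements are equivalent.*

(i) *Criterion* (2.2) *holds.*

(ii) *The population algorithm converges to $\inf_{\mathcal F}R$ whenever* (C2) *and* (C3) *hold.*

(iii) *Whenever* (C2)–(C5) *hold, some stopping rule makes Algorithm* 1 *consistent.*

For robust losses, the failure does not depend on a special error distribution. If $\psi$ is bounded, then so is $\varphi'$. By Proposition 1, every bounded error for which $\varphi$ is minimized at zero and strictly convex near zero is then unfavorable. For the Huber loss, it suffices that $E\psi(\varepsilon)=0$ and $P(|\varepsilon|<\eta)>0$. The proof of Theorem 1(b) uses only $\varphi$, so that statement also covers the absolute loss when the error has a density that is positive near its median, zero.

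The estimation problem in Theorem 3 is solvable. A sufficient-decrease rule of Armijo's (1966) type removes the obstruction, in the same spirit as the restricted steps of Zhang and Yu (2005).

**Proposition 2.** *Assume* (C1)–(C5), *but not necessarily* (2.2). *In Algorithm* 1, *take $\nu=1$ and let $\widehat\alpha_{m+1}$ be the largest $\alpha\in[0,1]$ with*
$$\widehat R(\widehat f^{(m)}+\alpha\widehat h_{m+1})\le\widehat R(\widehat f^{(m)})-\alpha\,\widehat g(\widehat f^{(m)})/2.$$
*Then $\widetilde m(\zeta)<\infty$, and* (5.2) *holds with probability tending to one.*

## 6. Discussion

Boosting with an unrestricted line search cannot have both a bounded influence function and a model-free guarantee of consistency. A small fixed learning rate does not change this, and neither does early stopping. One can keep the line search and use the logarithmic-influence loss in Table 1, or keep the Huber loss and change the step rule.

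The negative results have limits. The weak learners are bounded measurable functions constructed for the purpose. We do not show failure for trees, or for the finite-dimensional spline class used by Chen and Yi (2024). Theorem 3 concerns a subsequence of sample sizes and the untruncated iterates, and its AICPW case assumes a minimum follow-up time. For the absolute loss, we prove only the population statement. Whether tree boosting with the Huber loss is always consistent is not settled here.

## Supplementary Material

From here on, $c$ and $C$ denote positive constants that may change from line to line. Condition (C1) implies that $x\psi(x)>0$ for $x\ne0$, that $\rho(x)\ge c|x|-C$, and that $\psi$ grows at most polynomially. For large $|x|$, it also gives
$$\sup_{|t|\le\tau}|\rho(x+t)-\rho(x)|\le\tau|\psi(2x)|\le C|\psi(x/2)|\le C\rho(x)/|x|.\tag{S.1}$$

### S1. Proof of Proposition 1

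(a) Suppose that $\psi$ is bounded above; the other case is symmetric. For large $M$, the pair $(x,y)=(0,M)$ is admissible in the definition of $K(M)$. Hence
$$\frac1{MK(M)}\le\frac{M\psi(M)-\rho(M)}{M^2\psi(1)}=\frac1{\psi(1)}\frac d{dM}\frac{\rho(M)}M.$$
This is integrable because $\rho(M)/M$ is bounded.

Next, suppose that $\psi$ is unbounded in both directions and constant on $[x_0,y]$, with $x_0<y$ and $x_0$ minimal. Put $\omega(t)=\max\{s\ge0:\psi(x_0)-\psi(x_0-s)\le t\}$ and $x=x_0-\omega(1/M)$. The pair $(x,y)$ is admissible for all $M$ beyond some $M_0$. It satisfies $S(x,y)\ge(y-x_0)/M$ and $D(x,y)=\int_{(0,1/M]}t\,d\omega(t)$. By Fubini's theorem,
$$(y-x_0)\int_{M_0}^\infty\frac{dM}{MK(M)}\le\int_{M_0}^\infty\int_{(0,1/M]}t\,d\omega(t)\,dM\le\omega(1/M_0)<\infty.$$

(b) For power and expectile losses, $S/D$ is positively homogeneous of degree zero. On the unit circle it is continuous off the diagonal and tends to two at the diagonal. Thus $K$ is bounded.

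For the third loss, $\rho''(s)=1/(1+|s|)$. Let $d=|x-y|$ and $r=1+\max(|x|,|y|)$, so that $D(x,y)\ge d^2/(2r)$. If $d\le r/2$, then $S\le2d^2/r$. Otherwise, we use $S\le2d\log r$. Therefore $K(M)\le4+8\log(1+M)$, which gives (2.2). ∎

### S2. Sufficiency

The first lemma allows inexact steps, so that it applies to both algorithms.

**Lemma 1.** *Assume* (C1), (C2) *and* (2.2), *and let $\gamma>0$. There are positive constants $\bar A$, $\bar m$ and $e$, depending only on $(\rho,\tau,\nu,\gamma)$, with the following property. Starting from $f^{(0)}=0$ and $A_0=1$, let $f^{(k+1)}=f^{(k)}+\nu a_kh_k$ and $A_{k+1}=A_k+\nu|a_k|$, where $|h_k|\le1$. Call step $k$ good if*
$$g(f^{(k)},h_k)\ge\gamma/A_k\quad\text{and}\quad R(f^{(k)}+a_kh_k)\le\min_aR(f^{(k)}+ah_k)+e.$$
*If steps $0,\ldots,m-1$ are good, then $A_m\le\bar A$ and $m\le\bar m$.*

*Proof.* Put $\Lambda=\max(\tau+2,2/\gamma)$, $R_0=\max_{|t|\le\tau}\rho(t)$, and
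$$\Omega(A)=\int_1^A\frac{dz}{zK(\Lambda z)}.$$
By (2.2), there is an $\bar A$ with $\Omega(\bar A)=48R_0/(\nu\gamma)$.

Consider a good step with $A=A_k\le\bar A$, and drop the index $k$. Let $q(b)=R(f+bh)$, $g=-q'(0)$ and $\delta=q(0)-\min q$. Since $g\ge\gamma/\bar A$ and $\psi$ is uniformly continuous on compact sets, $\delta\ge\delta_0$ for some $\delta_0>0$ depending only on $(\rho,\tau,\gamma,\bar A)$. Set $e=\delta_0/2$. Then $q(a)<q(0)$, so $a>0$.

For $0<b\le a/2$, convexity gives $-bq'(b)\le q(0)-q(b)\le\delta$. It also gives $bq'(b)\le e$, because $(a-b)q'(b)\le q(a)-q(b)\le e$. With $x=\widetilde T-f(X)$ and $y=x-bh(X)$, we have
$$ES(x,y)=b\{g+q'(b)\},\qquad ED(x,y)=q(0)-q(b)+bq'(b)\le2\delta.$$
Let $z\ge\max(A,b)$ and $M=\Lambda z$. Then $|x|,|y|\le M$ and $1/M\le g/2$. The definition of $K$ gives $S(x,y)\le K(M)D(x,y)+|x-y|/M$. Taking expectations yields $bg\le2K(M)\delta+bg/2+\delta$, and hence
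$$b\gamma/A\le6K(\Lambda z)\,\delta.\tag{S.2}$$

If $a\le A$, take $b=a/2$ and $z=A$ in (S.2), to obtain $\Omega(A+a)-\Omega(A)\le12\delta/\gamma$. If $a>A$, take $b=z/4$ for each $z\in[A,A+a]$, to obtain $1/\{zK(\Lambda z)\}\le24A\delta/(\gamma z^2)$. In both cases,
$$\Omega(A_{k+1})-\Omega(A_k)\le24\delta/\gamma.$$
By convexity, the step lowers $R$ by at least $\nu(\delta-e)\ge\nu\delta/2$. The values of $\delta$ up to step $k$ therefore sum to at most $2R_0/\nu$. It follows that $A_{k+1}\le\bar A$, which completes the induction. It also follows that $m\le2R_0/(\nu\delta_0)$. ∎

**Proof of Theorem 1(a).** Define $A_m$ as in Lemma 1. For every $f\in\mathcal F$, convexity gives
$$R(f^{(m)})-R(f)\le g(f^{(m)})(A_m+\|f\|_{\mathcal C})\le A_m\,g(f^{(m)})(1+\|f\|_{\mathcal C}).\tag{S.3}$$
An exact step is good whenever $A_mg(f^{(m)})\ge\gamma$. Lemma 1 thus shows that $\inf_mA_mg(f^{(m)})=0$. The result follows because $R(f^{(m)})$ is nonincreasing. ∎

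**Lemma 2.** *Assume* (C1)–(C5), *and let $A<\infty$.*

(a) *Uniformly over $\|f\|_{\mathcal C}\le A$ and $h\in\mathcal C$, both $\widehat R(f)-R(f)$ and $\widehat g(f,h)-g(f,h)$ tend to zero in probability.*

(b) *If $\|f\|_{\mathcal C}\le A$ and $\widehat g(f,h)\ge\theta>0$, then $\alpha\mapsto\widehat R(f+\alpha h)$ has a minimizer, and every minimizer satisfies $|\alpha|\le C_A/\theta$ for a nonrandom constant $C_A$. The same holds for $R$ and $g$.*

*Proof.* (a) For $|v|\le A$, the functions $t\mapsto\rho(t-v)$ are uniformly bounded and have uniformly bounded variation on $[-\tau,\tau]$. Integration by parts and (C5) allow us to replace $\widehat\mu_i$ by $\mu_i$.

The maps $v\mapsto\int\rho(t-v)\,d\mu_i(t)$ are uniformly bounded and uniformly Lipschitz on $[-A,A]$. The contraction inequality (Ledoux and Talagrand (1991, Thm. 4.12)) states that composition with $\lambda$-Lipschitz maps vanishing at zero multiplies a Rademacher complexity by at most $2\lambda$. Together with symmetrization, it bounds the expected uniform deviation of the risk by $C_A(\mathfrak R_n+n^{-1/2})$.

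The derivatives of $\widehat R(f+\alpha h)$ and $R(f+\alpha h)$ have a common nonrandom modulus of continuity on $|\alpha|\le1$. The slopes are therefore uniformly approximated by difference quotients, and they converge as well.

(b) By (S.1) and (C5),
$$\widehat L_i^*(v)\ge w_i(c|v|-C)\quad\text{for all }v.\tag{S.4}$$
Put $\bar h=n^{-1}\sum_iw_i|h(X_i)|$. Then $\widehat R(f+\alpha h)\ge c|\alpha|\bar h-C_A$, whereas $\widehat R(f)\le C_A$ and $\theta\le C_A\bar h$. This proves the claim. The population case is identical. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $\gamma=\zeta/2$. With probability tending to one, the slope errors on $\{\|f\|_{\mathcal C}\le\bar A\}$ are at most $\gamma/\bar A$, and the risk errors on $\{\|f\|_{\mathcal C}\le\bar A+C_{\bar A}\bar A/\gamma\}$ are at most $e/2$.

On this event, suppose that $A_k\le\bar A$ and that rule (4.1) has not stopped by step $k$. The selected learner then has population slope at least $\gamma/A_k$. By Lemma 2(b), both line minimizers lie in the larger ball, so the step is good. Lemma 1 and induction give $\widetilde m\le\bar m$ and $A_{\widetilde m}\le\bar A$.

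At the stopping time, $A_{\widetilde m}\,g(\widehat f^{(\widetilde m)})\le2\zeta$, and (S.3) gives (5.2). A diagonal choice of $\zeta_n\to0$ gives consistency. ∎

**Proof of Proposition 2.** Before the stopping time, step $k$ lowers $\widehat R$ by at least $\zeta\widehat\alpha_{k+1}/(2A_k)$. By (S.4), the total decrease is bounded. Hence $\log A_m\le\sum_{k<m}\widehat\alpha_{k+1}/A_k\le C/\zeta$.

The slopes before stopping are therefore bounded away from zero. So are the steps, by equicontinuity of the derivatives. The rule must thus stop, and Lemma 2(a) and (S.3) give (5.2). ∎

### S3. Necessity for the population algorithm

In this section, $\psi$, $D$, $S$ and $K$ refer to the function $\varphi$, and $\langle u,v\rangle=\int_0^1uv$.

**Lemma 3.** *Let $\varphi$ satisfy* (C1) *and violate* (2.2), *and let $\nu\in(0,1]$. There are bounded functions $r_0,r_1,\ldots$ on $[0,1]$, positive multiples $h_k$ of $u_k=r_k-r_{k+1}$, and a positive multiple $h_*$ of $r_0$, with the following properties.*

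(a) $\inf_m\int_0^1\varphi(r_m)>0$.

(b) *The unique minimizer of $\alpha\mapsto\int_0^1\varphi(r_m-\alpha u_m)$ is $1/\nu$.*

(c) *The numbers $g_m=\langle\psi(r_m),h_m\rangle$ are positive and tend to zero. Moreover, $|\langle\psi(r_m),h\rangle|\le0.9\,g_m$ for $h=h_*$ and for $h=h_k$ with $k\ne m$.*

(d) *The functions $h_*$ and $h_k$ are bounded by one, and $\|h_k\|_\infty\to0$.*

*Proof.* The iterations are grouped into stages $j\ge j_0$. The index $j_0$ is chosen last and is large; the constants below do not depend on it. In stage $j$, rapid motion on a small set $\mathcal X_j$ determines which learner is selected. On a large set $\mathcal X_*$, the residual changes slowly without becoming small. Throughout, $\kappa=1/100$.

*Step 1: a grid on which $\psi$ rises abruptly.* Put $B_j=2^{j/5}$ and $M_j=2^{\sigma j}$. Since $\psi$ grows polynomially, we can choose $\sigma>0$ so that, for large $j$,
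$$4M_j\le B_j,\qquad|\psi|\le B_j\ \text{ on }[-4M_j,4M_j].$$
Failure of (2.2) gives $\sum_j1/K(M_j)<\infty$. The terms of this series are nonincreasing, so $K(M_j)/j\to\infty$. Thus $L_j=\lfloor\min\{j^2,\kappa K(M_j)/2\}\rfloor$ satisfies
$$\sum_{j\ge j_0}1/L_j<\infty,\qquad L_j/j\to\infty.$$

Fix $j$ and write $L=L_j$. Choose a pair $(x,y)$ that is admissible for $K(M_j)$ and has $S(x,y)/D(x,y)\ge L/\kappa$. For $0\le t\le2L$, define
$$z(t)=y+t(x-y)/L,\qquad F(t)=|\psi\{z(t)\}-\psi(y)|.$$
Then $|z(t)|\le3M_j$, and $F$ is nondecreasing with $F\le2B_j$ and $F(L)\ge1/B_j$. The choice of the pair means that $\int_0^LF\le\kappa F(L)$.

Let $\ell$ maximize $\kappa^iF(i)$ over the integers $L\le i\le2L$. Comparison with $i=L$ gives $\kappa^{-(\ell-L)}\le2B_j^2$. Hence $\ell-L=O(j)=o(L)$, and $\ell+\lceil1/\nu\rceil\le2L$. Maximality gives $F(i)\le\kappa^{\ell-i}F(\ell)$ for $L\le i\le2L$. Combining this with the integral bound, we obtain
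$$\sum_{i=0}^{\ell-1}F(i)\le3\kappa F(\ell),\qquad\sum_{i=0}^{\ell+\lceil1/\nu\rceil}F(i)\le CF(\ell),\qquad F(L/2)\le\frac{F(\ell)}L.\tag{S.5}$$

*Step 2: rapid motion.* Take disjoint intervals $\mathcal X_j\subset[0,1]$ of length $B_j^{-3}$, for $j\ge j_0$. Their complement $\mathcal X_*$ has length $p_*\ge1/2$. Regard each of these sets, with normalized Lebesgue measure, as a probability space.

Let $d=\lfloor\nu\ell\rfloor$. On $\mathcal X_j$, define a stationary Markov chain $(I_m)$ with states $\ell-d,\ldots,\ell$, as follows.

- From the lowest state, it rises by one with probability $\kappa$, and otherwise stays.
- From an intermediate state, it rises by one.
- From $\ell$, it falls to the lowest state.

Every state except the lowest has stationary probability $\varpi=1/(d+1/\kappa)$. A fall has probability $\varpi$, and a rise has probability $d\varpi$. Put $Z_m=z(I_m)$ and
$$\gamma_j=B_j^{-3}\,\varpi F(\ell)\,d|x-y|/L.$$
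The bounds in Step 1 give
$$\gamma_j\le2/B_j,\qquad|Z_k-Z_{k+1}|/\gamma_j\le Cj^2B_j^4.\tag{S.6}$$
By stationarity, $E(Z_k-Z_{k+1})=0$. Hence, for any random variable $J$ with values in $[0,2L]$,
$$\int_{\mathcal X_j}\psi\{z(J)\}(Z_k-Z_{k+1})=\gamma_j\,\frac{E\{F(J)\mid I_k=\ell\}-E\{F(J)\mid I_{k+1}=I_k+1\}}{F(\ell)}.\tag{S.7}$$
We need four bounds on (S.7).

(i) If $J\le\ell$, its absolute value is at most $\gamma_j$.

(ii) If $J=I_k$, it is at least $(1-4\kappa)\gamma_j$.

(iii) If $J\le I_m$ for a fixed $m\ne k$, its absolute value is at most $4\kappa\gamma_j$.

(iv) If $J=I_k+(I_{k+1}-I_k)/\nu$, its absolute value is at most $C\gamma_j/L_j$.

Bound (i) is immediate. For (ii) and (iii), (S.5) gives $F(I_m)/F(\ell)\le3\kappa+\mathbb I(I_m=\ell)$. Given a rise at time $k$, the event $I_m=\ell$ has probability at most $1/d\le\kappa$. A return to $\ell$ at a specified time requires leaving the lowest state at one specified time. By stationarity, it follows that $P(I_m=\ell\mid I_k=\ell)\le\kappa$ for all $m\ne k$.

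For (iv), a fall gives $0\le J\le1/\nu\le L/2$. Given a rise, $I_k$ is uniform on $d$ states and $J=I_k+1/\nu$. Now use the last two inequalities in (S.5), together with $d\ge\nu L/2$.

*Step 3: the schedule.* Choose $a>0$ such that $\varphi$ is strictly convex on $[-10a,10a]$. Set
$$H=14a\kappa^{-1}\max_{|v|\le6a}|\psi(v)|,\qquad N_j=\lceil H/\gamma_j\rceil.$$
Stage $j$ consists of the steps $m_j\le m<m_{j+1}$, where $m_{j_0}=0$ and $m_{j+1}=m_j+N_j$. On $\mathcal X_j$, define $r_m$ as follows, with $y$ and $Z$ those belonging to $j$.

- During stage $j-2$, it moves linearly in $m$ from $0$ to $y$.
- During stage $j-1$, it moves linearly from $y$ to $Z_{m_j}$.
- For $m_j\le m\le m_{j+1}$, it equals $Z_m$.
- During stage $j+1$, it moves linearly from $Z_{m_{j+1}}$ to $y$.
- During stage $j+2$, it moves linearly from $y$ to $0$.
- At all other times, it is zero.

Stages before $j_0$ are omitted.

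If $k$ is in stage $j$ and $i\ne j$, then $u_k$ vanishes on $\mathcal X_i$ unless $|i-j|\le2$. In the latter case, $|u_k|\le4M_i/N_j$ there. Consequently, for $v=r_m$ with any $m$, and also for $v=r_k-u_k/\nu$,
$$\sum_{i\ne j}\Big|\int_{\mathcal X_i}\psi(v)u_k\Big|\le\frac C{B_jN_j}.\tag{S.8}$$

*Step 4: slow motion and the line search.* On $\mathcal X_*$, take independent variables $U_*,U_{j_0},U_{j_0+1},\ldots$, each uniform on $[-1/2,1/2]$. For $m$ in stage $j$, set
$$\Theta_m=U_*+\sum_{j_0\le i<j}U_i+\frac{m-m_j}{N_j}U_j\pmod1.$$
Let $W$ be the function of period one with $W(\theta)=1-4|\theta|$ for $|\theta|\le1/2$. Then $W_m=W(\Theta_m)$ is uniform on $[-1,1]$. Expectations in this step are taken on $\mathcal X_*$.

For $s\in[a,3a]$, there is a unique $b(s)\in(-s,s)$ with $E\psi\{sW_m+b(s)\}=0$. Monotonicity of $\psi$ shows that $b$ is 1-Lipschitz. The function $P(s)=E[\psi\{sW_m+b(s)\}W_m]$ is continuous and positive, and so is bounded away from zero. On $\mathcal X_*$, we take
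$$r_m=s_mW_m+b(s_m),\qquad s_0=2a,$$
and choose $s_m\in[3a/2,5a/2]$ recursively.

Suppose that $s_m$ has been chosen, with $m$ in stage $j$. Let $u(s)$ be the increment $u_m$ that results from the choice $s_{m+1}=s$, and put
$$\chi(s)=\langle\psi\{r_m-u(s)/\nu\},u(s)\rangle.$$
On $\mathcal X_*$, we have $|u(s)|\le2|s-s_m|+6a/N_j$. Since $E\psi(r_m)=0$,
$$E\{\psi(r_m)u(s)\}=(s_m-s)P(s_m)+sE\{\psi(r_m)(W_m-W_{m+1})\}.$$
The increment $U_j/N_j$ of the phase is symmetric and independent of $\Theta_m$. Thus $E(W_m-W_{m+1}\mid\Theta_m)$ vanishes unless $\Theta_m$ is within $1/N_j$ of a corner of $W$. The last term in the display is therefore $O(N_j^{-2})$.

Because $r_m$ is uniform on an interval of length at least $2a$, we also have $E\{\psi(r_m+\xi)-\psi(r_m-\xi)\}\le C\xi$ for bounded $\xi>0$. By monotonicity of $\psi$, replacing $\psi(r_m)$ with $\psi\{r_m-u(s)/\nu\}$ changes the expectation by $O\{(s-s_m)^2+N_j^{-2}\}$. Adding bound (iv) and (S.8) gives
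$$|\chi(s)-p_*(s_m-s)P(s_m)|\le C(s-s_m)^2+Ce_j,\qquad e_j=\frac1{N_j^2}+\frac{\gamma_j}{L_j}+\frac1{B_jN_j}.$$

For a sufficiently large constant $C'$ and large $j_0$, the continuous function $\chi$ has opposite signs at $s_m\pm C'e_j$. Let $s_{m+1}$ be a zero between these points. Now
$$N_je_j\le C(B_j^{-1}+L_j^{-1}),$$
which is summable. Taking $j_0$ large makes $C'\sum_jN_je_j\le a/2$, so the recursion stays in $[3a/2,5a/2]$. It also ensures that
$$|u_m|\le7a/N_j\quad\text{on }\mathcal X_*.\tag{S.9}$$

Property (a) holds because $r_m$ is uniform on an interval of length at least $2a$ on $\mathcal X_*$. The equation $\chi(s_{m+1})=0$ says that $1/\nu$ is a stationary point of the convex function in (b). That function is strictly convex near $1/\nu$: on $\mathcal X_*$, the increment $u_m$ is not almost surely zero, and $|r_m-\alpha u_m|<10a$. This proves (b).

*Step 5: selection of the learner.* For $k$ in stage $j$, set $h_k=2^{-j}u_k/\gamma_j$. By (S.6), (S.9) and Step 3, $\|h_k\|_\infty\le Cj^22^{-j/5}$. This gives (d) for the $h_k$ when $j_0$ is large.

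Let $m$ be in stage $i$ and $k$ in stage $j$. By (S.8), (S.9) and the choice of $H$, the complement of $\mathcal X_j$ contributes at most $\kappa\gamma_j$ in absolute value to $\langle\psi(r_m),u_k\rangle$. On $\mathcal X_j$, the function $r_m$ is either constant, in which case it contributes zero, or has the form $z(J)$ with $0\le J\le\ell$. If $j\le i$ and $k\ne m$, then in the second case $J\le I_{m'}$, where $m'=\min(m,m_{j+1})\ne k$. Bounds (i)–(iii) therefore give
$$0.95\cdot2^{-i}\le g_m\le1.01\cdot2^{-i},\qquad|\langle\psi(r_m),h_k\rangle|\le\begin{cases}1.01\cdot2^{-j},&j>i,\\0.05\cdot2^{-j},&j\le i,\ k\ne m.\end{cases}$$

If $j\le i-5$, the inner product is exactly zero. Indeed, on each small interval at least one of $r_m$ and $u_k$ vanishes. On $\mathcal X_*$, the phase $\Theta_m$ contains the full term $U_{j+1}$, so $r_m$ is independent of $u_k$, and $E\psi(r_m)=0$.

Hence $|\langle\psi(r_m),h_k\rangle|\le0.8\cdot2^{-i}\le0.9\,g_m$ for every $k\ne m$. The same independence argument gives $\langle\psi(r_m),r_0\rangle=0$ for all but finitely many $m$. A sufficiently small positive multiple $h_*$ of $r_0$ thus satisfies (c) and (d). ∎

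**Proof of Theorem 1(b).** Apply Lemma 3 to the smoothed loss, and extend all functions by zero to $(1,2]$. Set $f_0=r_0$ and $\mathcal C_0=\{0,\pm h_*,\pm h_0,\pm h_1,\ldots\}$. This class is compact by (d). For $f$ and $h$ supported on $[0,1]$,
$$R(f)-R(f_0)=\tfrac12\int_0^1\varphi(f_0-f),\qquad g(f,h)=\tfrac12\langle\varphi'(f_0-f),h\rangle.$$
Suppose that $f^{(m)}=r_0-r_m$. By (c), the algorithm selects the learner $h_m$ of Lemma 3. By (b), it then adds exactly $u_m$. Thus $f^{(m)}=r_0-r_m$ for all $m$, and (a) completes the proof. ∎

### S4. Proof of Theorem 3

We add to $\mathcal C_0$ learners supported on $(1,2]$, where there is only noise to fit. The algorithm will have to overfit there before it can leave the population path on $[0,1]$, and it will be unable to undo the overfitting.

*Step 1: the class.* For large $l$, take disjoint intervals $\mathcal H_l\subset(1,2]$ of probability $\pi=\pi_l=2^{-l}$. Divide $\mathcal H_l$ into $Q=Q_l$ equal cells, with $Q_l$ to be chosen, and set $n=n_l=Q/\pi$. In each cell, mark a subinterval of relative length $\pi^2$.

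For $\beta\in\mathbb R^Q$, let $f_\beta$ equal $\beta_I$ on the unmarked part of cell $I$, equal $\pi^{-4}\beta_I$ on its marked part, and vanish outside $\mathcal H_l$. Define
$$\mathcal C_l=\{\pi^5f_\sigma:\sigma\in\{-1,1\}^Q\},\qquad\mathcal C=\mathcal C_0\cup\bigcup_l\mathcal C_l.$$
Each $\mathcal C_l$ is finite, and its members have supremum norm $\pi_l$. Hence $\mathcal C$ is compact, however the $Q_l$ are chosen.

The subclasses have disjoint supports. The steps that use any one subclass therefore form an initial segment of a run of Algorithm 1 with that subclass alone. On $\mathcal H_l$, every iterate has the form $f_\beta$. Put
$$J(\beta)=\frac1n\sum_{i:X_i\in\mathcal H_l}\widehat L_i^*\{f_\beta(X_i)\},\qquad\Gamma(\beta)=J(0)-J(\beta).$$
For these subjects, the hypotheses ensure that $\widehat\mu_i\ge0$, and that $\widehat\mu_i=w_i\delta_{\widetilde T_i}$ with $w_i\ge1$ whenever $\Delta_i=1$. Thus $J$ is convex, and $\Gamma$ never decreases during the run.

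Below, constants do not depend on $l$ or $Q$. Let $n_I$ be the number of observations in cell $I$. As $Q\to\infty$, any two of these counts converge, with all moments, to independent Poisson variables of mean one. By Chebyshev's inequality, the following hold with probability tending to one.

(E1) At least $c_1Q$ cells contain exactly one observation, and that observation is unmarked, uncensored, and has $\rho(\widetilde T_i)\ge c_1$.

(E2) $\sum_In_I^2\le3Q$, and at most $2\pi^2Q$ observations are marked.

Work on this event. Fitting the cells in (E1) exactly shows that $\max\Gamma\ge2c_2\pi$, where $c_2=c_1^2/2$.

*Step 2: a large empirical gain forces a large risk.* For subjects in $\mathcal H_l$, convexity and nonnegativity give $\widehat L_i^*(0)-\widehat L_i^*(v)\le C\min(|v|,1)$. Let $\bar\beta=Q^{-1}\sum_I|\beta_I|$. By (E2) and the Cauchy–Schwarz inequality,
$$\Gamma(\beta)\le\frac Cn\Big\{2\pi^2Q+\sum_In_I\min(|\beta_I|,1)\Big\}\le C\pi(\pi^2+\bar\beta^{1/2}).$$
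For large $l$, the inequality $\Gamma(\beta)\ge c_2\pi$ therefore implies that $\bar\beta\ge c_3>0$.

The conditional excess risk is nonnegative everywhere. On $(1,2]$, it is at least $c|v|-C$ when the prediction is $v$. For any $f$ equal to $f_\beta$ on $\mathcal H_l$, the marked sets alone thus give
$$\Gamma(\beta)\ge c_2\pi\quad\Longrightarrow\quad R(f)-R(f_0)\ge\pi^3(c\,c_3\pi^{-4}-C)\ge1,\tag{S.10}$$
provided that $l$ is large.

*Step 3: a small empirical gain forces a large slope.* Call a cell active if it contains a subject with $w_i>0$. The function $J$ depends only on the coordinates of active cells. We first show that these coordinates stay bounded.

Along the run, $J(\beta)\le J(0)$. With (S.4), this gives $\sum_iw_i|\beta_{I(i)}|\le C\sum_iw_i$, where the sums are over subjects in $\mathcal H_l$ and $I(i)$ is the cell of subject $i$. A step changes all coordinates by the same absolute amount, and this amount is consequently at most $2C$.

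If $I$ is active and $|\beta_I|>\tau$, then $\partial J/\partial\beta_I$ is nonzero and has the sign of $\beta_I$. The selected sign $\sigma_I$ is the opposite one, and the step length is positive. By induction, $|\beta_I|\le\tau+2C$ for all active cells at all times.

The function $J$ has a minimizer in $[-\tau,\tau]^Q$. Convexity now gives $J(\beta)-\min J\le C\|\nabla J(\beta)\|_1$ along the run. The largest slope in $\mathcal C_l$ equals $\pi^5\|\nabla J(\beta)\|_1$. Since $\max\Gamma\ge2c_2\pi$, we obtain
$$\Gamma(\beta)<c_2\pi\quad\Longrightarrow\quad\max_{h\in\mathcal C_l}\widehat g(f,h)\ge\theta_l:=c_4\pi_l^6.\tag{S.11}$$
The threshold $\theta_l$ does not depend on $Q_l$.

*Step 4: choice of the sample sizes.* Let $f^{(m)}$ be the population path for $\mathcal C_0$, and let $c_0=\inf_m\{R(f^{(m)})-R(f_0)\}>0$. By Lemma 3(c), there is an index $k_l$ at which its slope is below $\theta_l/2$.

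Consider Algorithm 1 run with $\mathcal C_0$ alone. We claim that, for each fixed $m$, it selects the same first $m$ learners as the population algorithm with probability tending to one, and that its first $m$ step lengths converge in probability to the population values. This follows by induction. Lemma 2(a) and the gap in Lemma 3(c) identify the next learner. Lemma 2(b) confines the line search to a bounded interval. On that interval, the empirical criterion converges uniformly to a function whose minimizer is unique by Lemma 3(b).

This auxiliary run does not depend on the added classes. We may therefore choose $Q_l$ so large that, at $n=n_l$ and with probability at least $1-1/l$, (E1) and (E2) hold together with the following event.

(E3) The iterates $0,\ldots,k_l$ of the auxiliary run have excess risk at least $c_0/2$, and its largest empirical slope at iterate $k_l$ is below $\theta_l$.

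On these events, consider any iterate of the full algorithm. If at most $k_l$ steps have used $\mathcal C_0$, then the excess risk from $[0,1]$ is at least $c_0/2$.

Otherwise, consider the moment at which the $(k_l+1)$th such step was taken. The selected learner had the largest slope in all of $\mathcal C$, and by (E3) that slope was below $\theta_l$. By (S.11), $\Gamma\ge c_2\pi_l$ at that moment, and hence at all later times. By (S.10), the excess risk is then at least one.

Every iterate thus has excess risk at least $\min(c_0/2,1)$, with probability at least $1-1/l$. ∎
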